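# Causal Inference on Time Series with Instantaneous Feedback: The Exact Equivalence Class of Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability theorem for Time Series Models with Independent Noise (TiMINo) requires that the instantaneous effects form no cycle. We remove this requirement for additive models and determine all models that generate a given process. There are two results. (1) *Equivalence:* Suppose that each series either has Gaussian noise, or has a lagged parent and noise outside an explicit exceptional class. Then two models are equivalent if and only if their residuals differ by a constant orthogonal matrix that mixes only the Gaussian components. This holds for any number of series, any feedback structure and all smooth additive effects, with no assumption of faithfulness, genericity or bounded growth. (2) *Identifiability:* Explicit conditions on the nonlinearities, or on the lagged parents, then determine the full time graph. The main tool is a rigidity theorem: two additive diffeomorphisms that make the same random vector standard Gaussian differ by an orthogonal map.

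## 1 Introduction

Let $X^1_t,\dots,X^d_t$ be real-valued time series. Each is generated from the present values of the others, the last $p$ values of all series, and its own noise variable. When a system reacts faster than it is measured, its effects appear to be instantaneous, and a feedback loop becomes a cycle among variables with the same time index.

Peters, Janzing and Schölkopf (2012, Theorem 1) prove that the graph of a TiMINo is identifiable in two situations. In the first, the equations belong to an identifiable functional model class. In the second, every series depends on its own past, the distribution is faithful, and there is no feedback between the series. Both exclude instantaneous cycles, and neither describes the ambiguity that remains when it fails. We address both points for additive models.

Sections 2 and 3 review earlier work. Section 4 describes the equivalence class, and Section 5 derives identifiability of the graph. The examples in Section 6 show what goes wrong without the assumptions. Proofs are in the appendix.

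## 2 Causal inference on iid data

### 2.1 Acyclic additive noise models

Additive noise identifies a directed acyclic graph outside certain exceptional cases (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Peters et al., 2014). The result closest to ours is due to Rothenhäusler, Ernest and Bühlmann (2018, Theorem 2.3 of the arXiv version). They show that equivalent *acyclic* models with additive effects and Gaussian noise are constant rotations of each other. We take this description by rotations from them. In their setting the Jacobian determinants are constant, so the two residual vectors have the same length from the outset. With cycles, both determinants are unknown functions.

### 2.2 Models with feedback

Linear non-Gaussian cyclic models are determined up to a permutation of their equations (Lacerda et al., 2008). Dai et al. (2026) characterize equivalence for such models with latent variables. For nonlinear functions, Mooij et al. (2011) prove generic identifiability with two variables and Gaussian noise.

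## 3 Causal inference on time series: existing results

The *full time graph* has a node for every $X^i_t$ and an arrow into it from each variable on which its equation depends. We study the following

**Problem:** *Given the distribution of a time series that may contain instantaneous cycles, find all models that generate it, and decide when the full time graph is determined.*

### 3.1 Acyclic instantaneous effects

Chu and Glymour (2008) combine additive lagged effects with linear instantaneous ones, and Hyvärinen et al. (2008) treat linear non-Gaussian models. TiMINo admits nonlinear instantaneous effects. Reale et al. (2026) use lag exclusions to orient instantaneous edges in linear autoregressions.

### 3.2 Instruments and auxiliary variables

Nonlinear simultaneous equations can be identified with instruments (Matzkin, 2008; Berry and Haile, 2018). Duffy and Mavroeidis (2026) let the lags play this role and identify a nonlinear structural autoregression up to an orthogonal matrix. Their instantaneous part need not be additive, but the past must move the equations in all $d$ directions. Nonlinear independent component analysis similarly relies on an auxiliary variable that changes the noise distributions sufficiently (Hyvärinen et al., 2019; Virolainen, 2026).

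### 3.3 Limitations of existing results

(1) *Feedback:* The exact descriptions in Section 2 need acyclicity or linearity. (2) *Genericity:* The nonlinear cyclic result there concerns two variables and leaves exceptional cases. (3) *Rank conditions:* The results of Section 3.2 do not cover series without lagged parents, or a past that acts through fewer than $d$ indices, unless there is some other source of variation.

## 4 Additive models for time series with feedback

Write $\mathbf X_t=(X^1_t,\dots,X^d_t)$ and $\mathbf S_t=(\mathbf X_{t-1},\dots,\mathbf X_{t-p})$, with values $x$ and $s$. Smooth means $C^\infty$, and $\partial_j=\partial/\partial x_j$.

**Definition 1.** The time series $(\mathbf X_t)_{t\ge1}$ satisfies an *additive TiMINo with feedback* if, for all $t>p$,
$$X^i_t=\sum_{j\ne i}f_{ij}(X^j_t)+g_i(\mathbf S_t)+N^i_t,\qquad i=1,\dots,d.\tag{1}$$
The $f_{ij}$ are smooth and the $g_i$ are continuous. The $N^i_t$ are jointly independent and independent of $(\mathbf X_1,\dots,\mathbf X_p)$, and $N^i_t$ has a positive continuous density $q_i$. The map $h$ with components $h_i(x)=x_i-\sum_{j\neq i}f_{ij}(x_j)$ is a diffeomorphism of $\mathbb R^d$.

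The last condition makes (1) uniquely solvable. It holds if the instantaneous graph is acyclic, and also if $x\mapsto x-h(x)$ is a contraction. We draw $X^j_t\to X^i_t$ when $f_{ij}$ is not constant, and $X^j_{t-k}\to X^i_t$ when $g_i$ depends on that argument.

Let $\mu_i$ be the median of $N^i_t$. Let $\sigma_i$ be its interquartile range divided by that of $\mathcal N(0,1)$. For Gaussian noise these are the mean and the standard deviation. The *residual function* $r$ has components
$$r_i(x,s)=\big(h_i(x)-g_i(s)-\mu_i\big)/\sigma_i .$$
It determines the graph, and it determines the functions in (1) up to additive constants. If $\kappa_i$ is the density of $(N^i_t-\mu_i)/\sigma_i$, the density of $\mathbf X_t$ given $\mathbf S_t=s$ is
$$|\det D_xr(x,s)|\,\prod_i\kappa_i\big(r_i(x,s)\big).\tag{2}$$

Two models are *equivalent* if they describe the same process. We may take them to have a common order $p$. For $t>2p$ the vector $\mathbf S_t$ has a positive density. By continuity, equivalent models therefore have the same density (2) at every $(x,s)$.

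An *exponential polynomial* is a finite sum $\sum_lP_l(n)e^{\lambda_ln}$ with complex polynomials $P_l$ and $\lambda_l\in\mathbb C$. Let $I_i$ be the interior of the range of $g_i$.

**Definition 2.** A model is *regular* if each series $i$ satisfies one of the following conditions.

- **(i)** The noise $N^i_t$ is Gaussian.
- **(ii)** The series has a lagged parent, and there is no $c\in\mathbb R$ such that $\log q_i$ is an exponential polynomial on the interval $c-I_i$.

We call a series Gaussian or non-Gaussian according to its noise.

**Theorem 1.** *Suppose that $\mathbf X_t$ satisfies a regular model with residual function $r$. The residual functions of the equivalent regular models are exactly the functions $Or$, where $O$ is a constant orthogonal matrix such that*

- **(a)** *for each non-Gaussian series $i$, column $i$ of $O$ has a single nonzero entry;*
- **(b)** *for each $j$, the derivative $\partial_j(Or)_j$ is a positive constant.*

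Thus an equivalence class inside a nonparametric model is described by finitely many parameters. Condition (b) is explicit. It says that row $j$ of $O$ is orthogonal to the span of the values of $\partial_j^2r$ and has positive inner product with $\partial_jr$ at one point.

The main step is the following statement about iid data.

**Theorem 2.** *Let $r(x)=\sum_jv_j(x_j)$ and $\tilde r(x)=\sum_jw_j(x_j)$ be $C^1$ diffeomorphisms of $\mathbb R^d$, where $v_j,w_j:\mathbb R\to\mathbb R^d$. If $r(X)$ and $\tilde r(X)$ are both standard Gaussian for some random vector $X$, then $\tilde r=Or$ for an orthogonal matrix $O$.*

Regarding (i): Gaussian series need no time structure. Theorem 2 extends the rotation theorem of Rothenhäusler et al., in which both maps are $C^2$, triangular in some order, and linear in their diagonal entries. It can also be applied separately to each value of the past. If all noise is Gaussian, the instantaneous effects and the variances may therefore depend on the past, provided $O$ is allowed to depend on it too.

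Regarding (ii): Any lagged parent suffices, and all series may share the same one. If $q_i$ is real analytic, the condition on the noise only says that $\log q_i$ is not an exponential polynomial on $\mathbb R$. This holds for all Student and logistic laws, whose log-densities have no entire extension. It holds for all non-Gaussian finite Gaussian mixtures, since a zero-free entire function of order two is the exponential of a quadratic. Laplace noise is covered when $I_i=\mathbb R$, for example when there is a linear lagged effect. The Gumbel law and densities proportional to $e^{-n^4}$ are not covered.

If nearly all series satisfy (ii), less is needed elsewhere.

**Proposition 1.** *In Definition 1, replace each sum $\sum_{j\ne i}f_{ij}(x_j)$ by an arbitrary smooth function of $(x_j)_{j\ne i}$. Suppose that at least $d-1$ series satisfy (ii). Then every equivalent model of this form, regular or not, has residual function $Or$ with a signed permutation matrix $O$.*

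## 5 From the equivalence class to the graph

### 5.1 Full causal discovery

Following the idea of Lacerda et al. (2008), we use stability to rule out permutations. Call a model *stable* if, along every instantaneous cycle whose effects are all linear, the product of the slopes has modulus less than one. Cycles containing a nonlinear effect are unrestricted.

**Corollary 1.** *Within each of the following two classes of regular models, the distribution determines the residual function and hence the full time graph.*

- **(A)** *For each $j$, the functions $f_{ij}''$, with $i$ ranging over the instantaneous children of $j$, are linearly independent.*
- **(B)** *The model is stable, and no two Gaussian series have the same set of lagged parents. For each lagged variable, every nontrivial linear combination of the functions $g_i$ of its Gaussian children depends on that variable.*

*Moreover, a model in class (A) has strictly fewer instantaneous arrows than every other equivalent regular model.*

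If each series has at most one instantaneous child, as in a single loop of any length, (A) just says that the instantaneous effects are nonlinear.

Class (B) allows linear Gaussian cycles and contains all stable regular models with at most one Gaussian series. Its condition on the lagged parents is weaker than the graphical condition of Peters et al. (2012). Indeed, two series that depend on their own past and have the same lagged parents influence each other.

For two Gaussian series the answer is especially simple: *the model is unique among Gaussian models if and only if $f_{12}$ or $f_{21}$ is nonlinear.* If $f_{21}''\not\equiv0$, say, then (b) forces $O_{12}=0$ and hence $O=\mathrm{Id}$. If both functions are affine, every small rotation satisfies (b). The setting of Mooij et al. (2011) therefore has no nonlinear exceptional case.

### 5.2 Weaknesses

(i) The results do not contain the whole theorem of Peters et al. (2012), which also covers discrete data and, under faithfulness, arbitrary acyclic mechanisms. (ii) Except in Proposition 1, both competing models must be regular. We do not classify the non-Gaussian laws excluded by Definition 2. (iii) We assume that there are no hidden confounders, and all statements concern the population distribution.

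## 6 Examples

**Example 1: Nonlinearity alone does not identify the graph.** Let $i$ and $k$ be Gaussian series with no instantaneous arrow between them. A small rotation of $(r_i,r_k)$ satisfies (a) and (b), and it creates an instantaneous cycle between them. This happens however nonlinear the model is. Corollary 1 must therefore restrict the competing model or prefer the sparser one.

**Example 2: Instantaneous interactions.** Take standard Gaussian noise and
$$r=(x_1,\;x_2,\;x_1+x_3,\;x_2+x_4,\;x_3+x_4+x_5).$$
Let $T$ rotate $(x_1,x_2)$ through an angle that is any smooth function of $x_1^2+x_2^2$. This preserves the standard Gaussian law. Let $R$ be an orthogonal $3\times3$ matrix with first column $(1,1,1)/\sqrt3$, and put
$$\tilde r_1=r_3,\qquad\tilde r_2=r_4,\qquad(\tilde r_3,\tilde r_4,\tilde r_5)^\top=R\,\big(r_5,T(x_1,x_2)\big)^\top .$$
These residuals are standard Gaussian, and each $\partial_j\tilde r_j$ is a positive constant. Once two instantaneous parents may interact, an equivalence class can thus be infinite-dimensional.

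**Example 3: Non-Gaussian noise without a lagged parent.** Let $X^1=N^1$ and $X^2=\log(1+e^{X^1})+N^2$, with $q_1(n)=e^n/(1+e^n)^2$ and $q_2(n)=2e^n/(1+e^n)^3$. The joint density $2e^{x_1+x_2}/(1+e^{x_1}+e^{x_2})^3$ is symmetric, so the reversed model fits too. Neither log-density is an exponential polynomial on any interval. Hence the lagged parent in (ii) cannot be omitted. Exceptions of this type go back to Zhang and Hyvärinen (2009).

**Example 4: Exponential polynomials.** This example uses the discrete KdV map of Croydon and Sasada (2020) in logarithmic coordinates. Put $\psi(z)=\log\frac{e^z+2}{2e^z+1}$ and $\tilde n_i=n_i+\psi(n_1-n_2)$ for $i=1,2$. This nonlinear map has Jacobian determinant one, and
$$2\cosh\tilde n_1+\cosh\tilde n_2=\cosh n_1+2\cosh n_2 .$$
It therefore preserves independence when $q_1\propto e^{-\cosh n}$ and $q_2\propto e^{-2\cosh n}$. Since $\psi'<0$, the equation $\delta-\psi(\delta)=2x_1$ defines a diffeomorphism $\delta(x_1)$. For any non-constant continuous $g$, consider the model
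$$n_1=x_1+x_2-g(s),\qquad n_2=x_2+x_1-\delta(x_1)-g(s).$$
Then
$$-\tilde n_2=x_1-x_2+g(s),\qquad\tilde n_1=x_2+x_1+\psi(\delta(x_1))-g(s)$$
is an equivalent model of the form (1), and its residuals are not affine in the first ones. Hence the condition on the noise in (ii) cannot be omitted either.

## 7 Conclusions and Future Work

For regular additive models, instantaneous feedback leaves exactly two ambiguities: Gaussian residuals can be rotated, and equations can be assigned to other series. Suitable nonlinear effects remove both, and so do suitable lagged effects together with stability.

Three questions remain. (1) Which exponential polynomials actually admit nonlinear equivalences? (2) Can Gaussian series be identified against competitors with arbitrary noise? (3) How efficiently can the sparsest member of an equivalence class be estimated from a finite sample?

## 8 Appendix

The first lemma separates the Gaussian exponent from the Jacobian determinants. It is in the spirit of the transcendence theorem of Ax (1971). We give an elementary proof that needs only one derivative.

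**Lemma 1.** *Let $E,A,B:\mathbb R^2\to\mathbb R$ be finite sums of products $a(x)b(y)$, with $C^1$ factors for $E$ and continuous factors for $A$ and $B$. If $A$ has no zero and $e^EA=B$, then $\partial_x\partial_yE\equiv0$.*

**Proof.** Suppose not. Then, for some $x_1$, the function $w=\partial_xE(x_1,\cdot)$ is strictly monotone on a compact interval $I$ of positive length.

The functions $\partial_xE(x,\cdot)$ span a finite-dimensional space $\mathcal W$. Choose $x_2,\dots,x_m$ such that the $\partial_xE(x_l,\cdot)$, $l\le m$, form a basis. The map
$$(z_1,\dots,z_m)\mapsto\sum_l\big(E(z_l,\cdot)-E(x_l,\cdot)\big)\in\mathcal W$$
has an invertible derivative at $(x_1,\dots,x_m)$. So its image contains $\lambda w$ for all small $\lambda$. For the corresponding $z_l$,
$$e^{\lambda w}\prod_lA(z_l,\cdot)B(x_l,\cdot)=\prod_lB(z_l,\cdot)A(x_l,\cdot).$$
Both products have no zero. They lie in a finite-dimensional space $\mathcal V$ of continuous functions that does not depend on $\lambda$.

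Shrink $I$ so that the dimension of the restriction $\mathcal V|_I$ is minimal among subintervals of positive length. Then no nonzero element of $\mathcal V|_I$ vanishes on such a subinterval. Let $\phi_1,\dots,\phi_n$ be a basis of $\mathcal V|_I$. The Gram determinant in $L^2(I)$ of the $2n$ functions $\phi_l$ and $e^{\lambda w}\phi_l$ is real analytic in $\lambda$. It vanishes for small $\lambda$, and hence for all $\lambda$.

For every $\lambda>0$ we thus find $a_\lambda,b_\lambda\in\mathcal V|_I$ of supremum norm one and $c_\lambda\in\mathbb R$ with
$$e^{\lambda(w-c_\lambda)}a_\lambda=b_\lambda .$$
Along a sequence $\lambda\to\infty$ we have $a_\lambda\to a\neq0$, $b_\lambda\to b\ne0$ and $c_\lambda\to c\in[-\infty,\infty]$. Then $a=0$ on $\{w>c\}$ and $b=0$ on $\{w<c\}$. One of these sets contains a subinterval of $I$, which is a contradiction. $\square$

**Proof of Theorem 2.** Equip $\mathbb R^d\times\mathbb R^d$ with the indefinite form
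$$[(a,b),(a',b')]=\langle a,a'\rangle-\langle b,b'\rangle .$$
Put $\rho=(r,\tilde r)$, $u_j=(v_j,w_j)$ and $\Gamma=\frac12[\rho,\rho]$. Then $\mathbf E\rho(X)=0$. The determinants $J=\det Dr$ and $\tilde J=\det D\tilde r$ have constant signs. Computing the density $p_X$ from $r$ and from $\tilde r$ gives
$$e^{\Gamma}|\tilde J|=|J|.\tag{3}$$
Let $T_j$ be the span of the values of $u_j'$. We show that the form vanishes on $T_1+\dots+T_d$.

*Step 1: Different variables.* Let $j\ne k$ and fix all other coordinates. Determinants are multilinear in their columns, so Lemma 1 applies to (3). It gives $[u_j'(x_j),u_k'(x_k)]=\partial_j\partial_k\Gamma=0$. Hence $[T_j,T_k]=0$.

*Step 2: Reduction to one variable.* Fix $j$. Write $T_j=T^0\oplus H$, where $T^0=\{\zeta\in T_j:[\zeta,T_j]=0\}$. The form is nondegenerate on $H$. Our aim is to prove $H=0$.

Define the linear projection $P$ onto $H$ by $[P\zeta,\eta]=[\zeta,\eta]$ for all $\eta\in H$. It annihilates $T^0$ and every $T_k$ with $k\ne j$. Therefore $P\rho(x)=u(x_j)$ for a $C^1$ curve $u$. The values of $u'=Pu_j'$ span $H$, and $u(X_j)$ is integrable with mean zero.

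For $\zeta\in T^0$, all partial derivatives of $[\zeta,\rho(x)]$ vanish. Its mean is zero, so it vanishes identically. Since $u_j'(y)-u'(y)\in T^0$, we obtain
$$[u_j'(y),\rho(x)]=[u'(y),u(x_j)]\qquad\text{for all }y\in\mathbb R,\ x\in\mathbb R^d.\tag{4}$$
In particular, $\partial_j\Gamma=\gamma'(x_j)$ with $\gamma=\frac12[u,u]$. Let $x^y$ denote $x$ with its $j$th coordinate replaced by $y$. Then (3) yields
$$\frac{\tilde J(x^y)}{\tilde J(x)}=e^{\gamma(x_j)-\gamma(y)}\,\frac{J(x^y)}{J(x)} .\tag{5}$$

*Step 3: Gaussian integration by parts.* Define
$$K(y,z)=\mathbf E\big[\mathbf 1\{X_j>z\}\,\langle v_j'(y),r(X)\rangle\big],$$
and define $\tilde K$ in the same way from $w_j$ and $\tilde r$. Both functions are continuous.

Let $\xi$ be the $j$th component of $r^{-1}$. By Cramer's rule, the derivative of $\xi$ at $r(x)$ in the fixed direction $v_j'(y)$ equals $J(x^y)/J(x)$, which is positive. Let $\phi\ge0$ be continuous with compact support, and put $\Phi(z)=\int_{-\infty}^z\phi$. On every line with direction $v'_j(y)$, the function $\Phi\circ\xi$ is bounded and nondecreasing. We integrate by parts against the Gaussian density on each such line and then integrate over the lines. Tonelli's theorem on the left and Fubini's theorem on the right give
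$$\mathbf E\Big[\phi(X_j)\frac{J(X^y)}{J(X)}\Big]=\mathbf E\big[\Phi(X_j)\langle v_j'(y),r(X)\rangle\big]=\int\phi(z)K(y,z)\,dz .$$
Thus, for each $y$ and almost every $z$,
$$K(y,z)=\int_{\{x_j=z\}}p_X(x)\,\frac{J(x^y)}{J(x)}\,dx_{-j}.\tag{6}$$

Restricting this integral to a unit cube gives a positive lower bound that is continuous in $z$. So $K>0$ everywhere.

Both sides of (6) are linear in $v_j'(y)$, and finitely many of these vectors span all the others. The exceptional set of $z$ can therefore be chosen independently of $y$. Taking $y=z$ shows that $K(z,z)$ is a density of $X_j$. Hence the distribution function $F$ of $X_j$ is a $C^1$ diffeomorphism onto $(0,1)$.

Equation (6) also holds for $\tilde K$ and $\tilde J$. By (5) and continuity, $\tilde K(y,z)=e^{\gamma(z)-\gamma(y)}K(y,z)$. Put $U(z)=\mathbf E[\mathbf 1\{X_j>z\}u(X_j)]$. Using (4), we find
$$[u'(y),U(z)]=K(y,z)-\tilde K(y,z)=\big(1-e^{\gamma(z)-\gamma(y)}\big)K(y,z).\tag{7}$$
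So $[u'(y),U(z)]$ has the sign of $\gamma(y)-\gamma(z)$.

*Step 4: A maximum principle.* For $a,b\in[0,1]$ put
$$W(a)=\int_a^1u(F^{-1}(\tau))\,d\tau,\qquad\theta(a,b)=[W(a),W(b)].$$
The curve $W$ is continuous and $W(0)=W(1)=0$. So $\theta$ vanishes on the boundary of the square. For $a=F(y)$ we have $W(a)=U(y)$ and $W''(a)=-u'(y)/F'(y)$.

By (7), at $(a,b)=(F(y),F(z))$ the derivative $\theta_{aa}$ has the sign of $\gamma(z)-\gamma(y)$, while $\theta_{bb}$ has the sign of $\gamma(y)-\gamma(z)$. Hence
$$\theta_{aa}\,\theta_{bb}\le0\qquad\text{on }(0,1)^2 .$$
Let $\varepsilon>0$. At an interior maximum of $\theta+\varepsilon(a^2+b^2)$, both $\theta_{aa}$ and $\theta_{bb}$ would be at most $-2\varepsilon$, which is impossible. The maximum is thus attained on the boundary, so $\theta\le2\varepsilon$. The same argument applies to $-\theta$, and therefore $\theta\equiv0$.

Differentiating twice in each variable gives $[u'(y),u'(z)]=0$ for all $y,z$. These vectors span $H$, on which the form is nondegenerate. Hence $H=0$, that is, $[T_j,T_j]=0$.

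*Step 5: Conclusion.* The form vanishes on $T=T_1+\dots+T_d$. We have $\rho(x)-\rho(0)\in T$ for all $x$, and taking expectations gives $\rho(0)\in T$. Consequently $\langle r(x),r(x')\rangle=\langle\tilde r(x),\tilde r(x')\rangle$ for all $x,x'$. The map $\tilde r\circ r^{-1}$ preserves inner products, so it is linear and orthogonal. $\square$

The next lemma combines two classical arguments: Abel's elimination method for functional equations (see Pereira and Pirio, 2015) and Levi-Civita's argument on finite-dimensional spaces of translates. It does not use additivity of $h$. A tilde marks the objects of a second model.

**Lemma 2.** *Consider two equivalent models, and suppose that series $i$ satisfies (ii) in the first. Then $\tilde r_k=\pm r_i$ for some $k$.*

**Proof.** Write $Q_l=\log q_l$. Take logarithms in (2) and subtract the values at a fixed past $s_0$. The determinants do not depend on $s$ and cancel. For each $s$ we obtain a relation
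$$\sum_{l=0}^{2d-1}a_l\big(y_l(x)\big)=0\tag{8}$$
with continuous functions $a_l$. Here $y_0=h_i$, the other $y_l$ list the remaining components of $h$ and all components of $\tilde h$, and
$$a_0=Q_i(\cdot-g_i(s))-Q_i(\cdot-g_i(s_0)).$$

Suppose that at some point $\nabla h_i$ is parallel to none of the $\nabla\tilde h_k$. Near that point there are smooth vector fields $Z_l$, $l\ge1$, with $Z_ly_l=0$ and $Z_ly_0=1$. All $y_l$ are submersions, so we may differentiate (8) by the chain rule in the sense of distributions. We work with relations
$$\sum_l\sum_{m\le n_l}c_{lm}(x)\,a_l^{(m)}(y_l)=0$$
on a nonempty open set. The set and the smooth coefficients will not depend on $s$, and $c_{0n_0}$ will have no zero. Equation (8) is such a relation.

Take $l\ge1$. If $c_{ln_l}$ vanishes identically, drop that term. Otherwise shrink the set so that $c_{ln_l}$ has no zero, divide by it, and apply $Z_l$. This removes the highest derivative of $a_l$. It also raises $n_0$ by one, and the new leading coefficient of $a_0$ again has no zero. Repeating the step eliminates $a_l$. Eliminated functions do not return, so after finitely many steps only $a_0$ remains.

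Divide by the leading coefficient and choose a coordinate box with first coordinate $y_0$. Integrate against a test function of the other coordinates that has integral one. This gives a monic linear differential equation for $a_0$ on an open interval $B$, with smooth coefficients that do not depend on $s$. Its distributional solutions form a finite-dimensional space. Hence the translates $Q_i(\cdot-\tau)|_B$, $\tau\in I_i$, lie in one finite-dimensional space.

The convolutions $(Q_i*\eta)|_B$ with $\eta\in C_c^\infty(I_i)$ form a subspace of it that is closed under differentiation. Some nonzero differential operator $L$ with constant coefficients therefore annihilates them all. Evaluating at a point $c\in B$ shows that $LQ_i=0$ on $c-I_i$ in the sense of distributions. So $Q_i$ is an exponential polynomial there, contrary to (ii).

It follows that the sets $\{x:\nabla h_i\parallel\nabla\tilde h_k\}$, $k=1,\dots,d$, cover $\mathbb R^d$. They are closed and disjoint, so one of them equals $\mathbb R^d$. For this $k$, the function $\tilde h_k\circ h^{-1}$ depends only on its $i$th argument. That is, $\tilde h_k=\psi\circ h_i$ for a diffeomorphism $\psi$ of $\mathbb R$.

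For every $s$, the map $n\mapsto\psi(n+g_i(s))-\tilde g_k(s)$ transports $q_i$ to $\tilde q_k$. There is only one increasing and one decreasing map with this property, so the map does not depend on $s$. Hence $\psi'(n+\tau)$ does not depend on $\tau\in I_i$, and $\psi$ is affine. Thus $\tilde r_k$ is a fixed affine function of $r_i$. Both residuals have median zero and the same interquartile range, so $\tilde r_k=\pm r_i$. $\square$

**Proof of Theorem 1.** Let $\tilde r$ belong to an equivalent regular model. By Lemma 2, each non-Gaussian series $i$ has a partner $\pi(i)$ with $\tilde r_{\pi(i)}=\pm r_i$. The partner is non-Gaussian, and $\pi$ is injective. Exchanging the models shows that $\pi$ is a bijection between their non-Gaussian series.

In the two expressions (2), the factors $\kappa_i(r_i)$ and $\tilde\kappa_{\pi(i)}(\tilde r_{\pi(i)})$ agree. Cancel them, and multiply both sides by the equal factors $e^{-r_i^2/2}$ and $e^{-\tilde r_{\pi(i)}^2/2}$ instead. This gives
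$$e^{-\|r\|^2/2}\,|\det D_xr|=e^{-\|\tilde r\|^2/2}\,|\det D_x\tilde r| .$$
For each $s$, the maps $r(\cdot,s)$ and $\tilde r(\cdot,s)$ thus send one and the same law to the standard Gaussian law. Theorem 2 gives $\tilde r(\cdot,s)=O(s)\,r(\cdot,s)$. Since $D_xr$ and $D_x\tilde r$ do not depend on $s$, neither does $O$. Row $\pi(i)$ of $O$ is $\pm e_i^\top$, which implies (a) by orthogonality. Condition (b) holds because $\partial_j\tilde r_j=1/\tilde\sigma_j$.

Conversely, let $O$ satisfy (a) and (b). By (a), the vector $Or(\mathbf X_t,\mathbf S_t)$ consists of the non-Gaussian residuals, up to order and sign, and an orthogonal image of the Gaussian ones. Its components are therefore standardized, jointly independent over series and time, and independent of the initial values. Dividing $(Or)_j$ by the constant in (b) gives equations of the form (1), whose instantaneous part is a diffeomorphism. Condition (ii) is unchanged when an equation is shifted or multiplied by a nonzero constant. So the new model is regular. $\square$

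**Proof of Proposition 1.** Say that series $1,\dots,d-1$ satisfy (ii). By Lemma 2, all components of $\tilde r$ but one, say $\tilde r_k$, equal $\pm r_1,\dots,\pm r_{d-1}$ in some order. In the coordinates $n=r(x,s)$, write $\tilde r_k=\psi(n,s)$. Equation (2) becomes
$$\kappa_d(n_d)=\tilde\kappa_k(\psi)\,|\partial\psi/\partial n_d| ,$$
and the derivative has constant sign. So $\psi$ is a monotone transport from $\kappa_d$ to $\tilde\kappa_k$ and depends on $n_d$ alone. Now $\psi'(r_d)\,\partial_kr_d=1/\tilde\sigma_k$, and $\partial_kr_d$ does not depend on $x_d$. Varying $x_d$ shows that $\psi'$ is constant. Standardization gives $\tilde r_k=\pm r_d$. $\square$

**Proof of Corollary 1.** Let $\tilde r=Or$ as in Theorem 1. Write $\mathbb R^C$ for the span of the $e_i$ with $i\in C$.

(A) Let the first model belong to class (A). Let $C_j$ and $\tilde C_j$ be the sets of instantaneous children of $j$ in the two models. The values of $\partial_j^2r$ span $\mathbb R^{C_j}$. Since $\partial_jr_j\neq0$, the values of $\partial_jr$ span $\mathbb R^{C_j\cup\{j\}}$. Therefore
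$$O\,\mathbb R^{C_j}\subseteq\mathbb R^{\tilde C_j},\qquad O\,\mathbb R^{C_j\cup\{j\}}\subseteq\mathbb R^{\tilde C_j\cup\{j\}},$$
and $|\tilde C_j|\ge|C_j|$ for all $j$.

If the second model has no more instantaneous arrows than the first, all these inclusions are equalities. Taking the orthogonal complement of the smaller space in the larger gives $Oe_j=\pm e_j$, and (b) gives $O=\mathrm{Id}$. This proves the last claim of the corollary. If both models belong to (A), exchanging them shows that they have equally many instantaneous arrows, so they coincide.

(B) Let both models belong to class (B), with sets $G$ and $\tilde G$ of Gaussian series. Then $O\,\mathbb R^G=\mathbb R^{\tilde G}$. For a lagged variable $\alpha$, let $C_\alpha$ be its set of Gaussian children. Consider the differences $r(x,s)-r(x,s')$, where $s$ and $s'$ differ only in $\alpha$. By assumption, their projections onto $\mathbb R^G$ span $\mathbb R^{C_\alpha}$. The same holds in the second model, so
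$$O\,\mathbb R^{C_\alpha}=\mathbb R^{\tilde C_\alpha},\qquad O\,\mathbb R^{G\setminus C_\alpha}=\mathbb R^{\tilde G\setminus\tilde C_\alpha}.$$
The Gaussian series have distinct sets of lagged parents. Each line $\mathbb Re_i$, $i\in G$, is thus an intersection of spaces $\mathbb R^{C_\alpha}$ and $\mathbb R^{G\setminus C_\alpha}$, and its image is a coordinate line. Together with (a), this gives $\tilde r_{\pi(i)}=\pm r_i$ for a permutation $\pi$ of all series.

If $\pi(i)\ne i$, condition (b) shows that $f_{i,\pi(i)}$ has a constant slope $b_i\ne0$. Then $\tilde f_{\pi(i),i}$ has slope $1/b_i$. A nontrivial cycle of $\pi$ would give a linear instantaneous cycle in each model, with reciprocal products of slopes. This contradicts stability. So $\pi$ is the identity, and (b) gives $O=\mathrm{Id}$. $\square$
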